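# Mean Estimation Determines the Communication Complexity of Nonconvex Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated compressors accelerate MARINA because they estimate the mean of the clients' vectors more accurately (Szlendak et al., 2022; Panferov et al., 2024). We prove a converse: any protocol that finds stationary points can be turned into a mean estimator of matching efficiency. The protocol may use arbitrary messages, interaction and local computation, and the clients may satisfy any finite collection of quadratic smoothness and similarity assumptions. Hence, in high dimension, a dyadic variant of MARINA with the best compressor is optimal up to a squared logarithm and the cost of one vector per gradient step. We then construct an assumption under which correlated, individually biased compressors need $n^{\zeta}$ bits per coordinate per step, while every method based on sampling among the $n$ clients needs $n^{1-\zeta}$. Here $\zeta>0$ is arbitrary.

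## 1 INTRODUCTION

In distributed training, the messages from clients to the server are often the main expense. We study how many bits these messages must contain for the problem
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$
where client $i$ holds a possibly nonconvex function $f_i$.

**Assumption 1.** The $f_i$ are differentiable and $f(0)-\inf f\le\Delta$.

The answer depends on how similar the clients are. Let $\mathcal M$ be a finite set of positive semidefinite $n\times n$ matrices with positive definite sum. For a tuple $a=(a_1,\dots,a_n)$ of vectors or scalars, write $\bar a=\frac1n\sum_i a_i$ and
$$\|a\|_{\mathcal M}^2=\max_{M\in\mathcal M}\sum_{i,j}M_{ij}\langle a_i,a_j\rangle .$$

**Assumption 2.** For all $x,y$, we have $\big\|(\nabla f_i(x)-\nabla f_i(y))_{i=1}^n\big\|_{\mathcal M}\le\|x-y\|$.

The usual conditions are special cases. Smoothness of $f$ corresponds to the matrix $\mathbf{11}^\top/(nL_-)^2$, average smoothness to $I/(nL_+^2)$, and Hessian variance to $(I-\mathbf{11}^\top/n)/(nL_\pm^2)$. Individual smoothness, pairwise similarity and the weighted Hessian variance of Tyurin et al. (2022) also have this form. Put
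$$L=\max\{\bar w: w\in\mathbb R^n,\ \|w\|_{\mathcal M}\le1\},\qquad L_{\max}=\max\{\|w\|_\infty: w\in\mathbb R^n,\ \|w\|_{\mathcal M}\le1\}.$$
Then $f$ is $L$-smooth and every $f_i$ is $L_{\max}$-smooth.

**Definition 1.** In a *protocol*, clients with shared randomness write bits on a public transcript. The transcript and the randomness determine the next speaker and the final output. Each bit may be any measurable function of these and of the speaker's input. The *cost* is the largest possible total number of bits. A *message* is a maximal run of bits by one client.

The transcript is public because broadcasts from the server are free. In problem (1), client $i$ knows all of $f_i$. Everyone is told $\nabla f(0)$, as in the initialization of MARINA. We denote by $B_d$ the least cost of finding $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$, with probability at least $3/4$, under Assumptions 1 and 2. Throughout, $L\Delta\ge\varepsilon^2$, and $c,C$ are positive absolute constants that may change between occurrences.

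MARINA (Gorbunov et al., 2021) reduces optimization to estimating means of gradient differences. Szlendak et al. (2022) improved it with the correlated sparsifier PermK. Panferov et al. (2024) combined it with the correlated quantizers of Suresh et al. (2022) when $L_\pm=0$. They also allowed general unbiased mean estimators, and proposed the study of heterogeneous clients and individually biased compressors. Other estimators that exploit similarity are due to Davies et al. (2021) and Vardhan and Mazumdar (2026). We ask whether this program is complete: can a method save communication in any way other than by estimating means better?

The lower bounds we know do not decide this. Those of Gruntkowska et al. (2024) and Tyurin (2025) restrict the algorithm and its compressors. Korhonen and Alistarh (2021) treat general protocols, for global minimization. Kim (2026) relates a stochastic quadratic problem to a single estimation task. We need one optimization problem to contain many estimation tasks, each of dimension proportional to $d$ and each of unknown complexity.

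**Table 1.** Total communication in high dimension, in units of $d\Delta/\varepsilon^2$, ignoring logarithms. The constant $H$ is defined in Section 3.1.

| Method | Assumption | Communication | Reference |
|---|---|---|---|
| MARINA + PermK | $L_-,L_\pm$ | $O(L_-+\sqrt nL_\pm)$ | Szlendak et al. (2022) |
| Dyadic MARINA | any $\mathcal M$ | $O(H)$ | Theorem 1 |
| Any protocol | any $\mathcal M$ | $\ge cH-L$ | Theorem 2 |
| Dyadic MARINA | $\mathcal M$ of Appendix F | $\le n^{\zeta}$ | Theorem 3 |
| Any client sampling method | $\mathcal M$ of Appendix F | $\ge n^{1-\zeta}$ | Theorem 3 |

## 2 CONTRIBUTIONS

⋄ We extract a mean estimator from an arbitrary optimization protocol, under every assumption $\mathcal M$ (Theorem 2). The reduction loses an absolute constant and an unavoidable additive term.

⋄ We give a reduction in the opposite direction (Theorem 1). Together, the two results characterize the communication complexity by one quantity that involves no optimization.

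⋄ We show that correlated compression can beat every client sampling method by a factor of almost $n$ (Theorem 3).

## 3 MAIN RESULTS

### 3.1 The Estimation Constant

**Definition 2.** A *$\delta$-estimator* is a protocol in which client $i$ holds $a_i\in\mathbb R^d$ and whose output satisfies $\mathbb E\|\hat a-\bar a\|^2\le\delta^2$ whenever $\|a\|_{\mathcal M}\le1$. Let $R(\delta)$ be the limit superior, as $d\to\infty$, of the least cost of a $\delta$-estimator divided by $d$. The *estimation constant* is
$$H=\sup_{\delta>0}\ \delta R(\delta).$$

Every finite-bit family of correlated, biased or combinatorial compressors is an estimator of this kind. We always have $L/4\le H<\infty$ (Appendix B).

### 3.2 MARINA with the Best Compressor Is Optimal

Put $\ell=\lceil\log_2(2nL_{\max}/L)\rceil$. Algorithm 1 uses normalized steps, as in Fang et al. (2018), and a binary tree of gradient differences, as in Arora et al. (2023).

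> **Algorithm 1: Dyadic MARINA**
>
> 1. Set $x^0=0$, $g^0=\nabla f(0)$, $h=\varepsilon/(8L)$ and $T=\lceil128L\Delta/\varepsilon^2\rceil$.
> 2. For $t=1,\dots,T$:
>    - Set $x^t=x^{t-1}-hg^{t-1}/\|g^{t-1}\|$, using any direction if $g^{t-1}=0$.
>    - Let $2^j$ be the largest power of two dividing $t$, and let $\delta_j=L\ell/(2^{j+2}(\ell+j)^2)$.
>    - Run a cheapest $\delta_j$-estimator on $a_i=(\nabla f_i(x^t)-\nabla f_i(x^{t-2^j}))/(2^jh)$.
>    - Set $g^t=g^{t-2^j}+2^jh\,\hat a$.
> 3. Output a uniformly random point among $x^0,\dots,x^{T-1}$.

**Theorem 1.** For every $\mathcal M$, Algorithm 1 gives
$$\limsup_{d\to\infty}\frac{B_d}{d}\le C\ell^2\,\frac{H\Delta}{\varepsilon^2}.$$

The main result is the converse.

**Theorem 2.** For every $\mathcal M$ and every $\delta\ge C\varepsilon^2/\Delta$,
$$\liminf_{d\to\infty}\frac{B_d}{d}+\frac{L\Delta}{\varepsilon^2}\ \ge\ c\,\frac{\delta R(\delta)\,\Delta}{\varepsilon^2}.$$
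In particular, the left side is at least $cH\Delta/\varepsilon^2$ once $\varepsilon^2/\Delta$ is small enough in terms of $\mathcal M$.

The additive term amounts to one bit per coordinate per gradient step, for all clients together. It cannot be dropped, because with negligible Hessian variance one client can solve the problem alone and send the answer.

As an illustration, assume only the bounds $L_-$ and $L_\pm\le\sqrt nL_-$. Sampling $\min\{n,\lceil4L_\pm^2/\delta^2\rceil\}$ clients and rounding their vectors gives $H=\tilde O(L_-+\sqrt nL_\pm)$. Conversely, independent Gaussian inputs stay independent given a transcript, so halving the variance of their mean takes $\Omega(nd)$ bits. Inputs of norm about $L_\pm/2$ give $H\ge c\sqrt nL_\pm$. So once $\sqrt nL_\pm\ge CL_-$, no correlated quantizer improves on PermK by more than logarithms.

### 3.3 Why Every Method Contains a Compressor

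Let $\xi\sim N(0,\Gamma)$ be a vector in $\mathbb R^n$ with $\operatorname{Var}\bar\xi=1$. Write $\mathcal N_m(\Gamma)$ for the law of a tuple of vectors in $\mathbb R^m$ whose $m$ coordinates are independent copies of $\xi/\sqrt m$. Fix $\eta=10^{-4}$.

**Definition 3.** The covariance $\Gamma$ is *$k$-hiding* if $\operatorname{Var}(\bar\xi\mid\xi_S)\ge1-\eta$ for every set $S$ of at most $k$ clients.

**Proposition 1.** There are absolute constants $c_0,c_1>0$ with the following property. Let $\kappa^2=\max_{M\in\mathcal M}\operatorname{tr}(M\Gamma)$, and suppose $K=\lfloor c_0\Delta/(\kappa\varepsilon^2)\rfloor\ge2$. Suppose that, for infinitely many $d$, a protocol solves (1) at cost $B=e^{o(d)}$. Then for all large such $d$:

(a) If $\Gamma$ is $k$-hiding, some run of the protocol contains at least $(k-1)(K-1)$ messages.

(b) Let $m=\lfloor d/2\rfloor$ and $X\sim\mathcal N_m(\Gamma)$. There is a protocol on $X$ of cost at most $2B/(K-1)$, after which each client $i$ holds a unit vector $e_i$ such that $\mathbb E\max_i\langle e_i,\bar X\rangle\ge c_1$.

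The proof builds a chain of estimation tasks in which the answer to each task is the location of the next one. Exponentially many decoys, which nearly cancel in the average, prevent clients from finding later tasks by local search. The protocol must therefore solve the tasks in order, and we cut out the part of the transcript spent on one of them.

Chains of this kind go back to Carmon et al. (2020). The plan is inspired by query-to-communication lifting (Göös et al., 2017; Babichenko et al., 2019). The decoy analysis adapts the $\ell_\infty$ lower bound of Bar-Yossef et al. (2004).

### 3.4 Correlation Beats Client Sampling

In the illustration above, sampling clients was as good as compressing. This fails in general. A *client sampling method* is any protocol whose messages each contain at least $d$ bits. This covers every method in which selected clients return full vectors after arbitrary local work.

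**Theorem 3.** For every $\zeta>0$ and infinitely many $n$, there is an $\mathcal M$ with $L=1$ and $L_{\max}\le n^{O_\zeta(1)}$ such that the following holds when $\Delta\ge C\varepsilon^2$ and $d$ is large.

(a) Algorithm 1 uses at most $n^{\zeta}d\Delta/\varepsilon^2$ bits.

(b) Every client sampling method that solves (1) uses at least $n^{1-\zeta}d\Delta/\varepsilon^2$ bits.

The compressors behind (a) act on blocks of coordinates by $\mathcal Q_i(a)=u_iu_i^\top a$. They are individually biased, and they are chosen so that heterogeneity cancels when the server averages them. The use of products of polynomials is related to code repair (Guruswami and Wootters, 2016) and gradient coding (Ye and Abbe, 2018).

## 4 CONCLUSIONS AND FUTURE WORK

In high dimension, any substantial improvement in the worst-case communication cost of (1), beyond one vector per gradient step, must come from a better mean estimator. Theorem 3 shows that such improvements can be very large.

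The results are asymptotic in $d$, and the factor $\ell^2$ remains. We have no closed formula for $H$ in general. The assumption in Theorem 3 was designed for the separation, and we do not know whether real data has similar structure.

## REFERENCES

- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. ICML.
- Babichenko, Dobzinski, Nisan (2019). The communication complexity of local search. STOC.
- Bar-Yossef, Jayram, Kumar, Sivakumar (2004). An information statistics approach to data stream and communication complexity. JCSS.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. Mathematical Programming.
- Davies, Gurunathan, Moshrefi, Ashkboos, Alistarh (2021). New bounds for distributed mean estimation and variance reduction. arXiv:2002.09268.
- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS.
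- Göös, Pitassi, Watson (2017). Query-to-communication lifting for BPP. FOCS.
- Gorbunov, Burlachenko, Li, Richtárik (2021). MARINA: Faster non-convex distributed learning with compression. ICML.
- Gruntkowska, Tyurin, Richtárik (2024). Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory.
- Guruswami, Wootters (2016). Repairing Reed–Solomon codes. STOC.
- Kim (2026). Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.
- Korhonen, Alistarh (2021). Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
- Panferov, Demidovich, Rammal, Richtárik (2024). Correlated quantization for faster nonconvex distributed optimization. arXiv:2401.05518.
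- Suresh, Sun, Ro, Yu (2022). Correlated quantization for distributed mean estimation and optimization. arXiv:2203.04925.
- Szlendak, Tyurin, Richtárik (2022). Permutation compressors for provably faster distributed nonconvex optimization. ICLR.
- Tyurin (2025). Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
- Tyurin, Sun, Burlachenko, Richtárik (2022). Sharper rates and flexible framework for nonconvex SGD with client and data sampling. Preprint.
- Vardhan, Mazumdar (2026). Collaborative compressors in distributed mean estimation with limited communication budget. arXiv:2601.18950.
- Ye, Abbe (2018). Communication-computation efficient gradient coding. ICML.

## A AUXILIARY FACTS

Information is measured in nats, and TV denotes total variation distance.

**(F1)** For a linear map $\mathbf A$, we have $\|(\mathbf Aa_i)_i\|_{\mathcal M}\le\|\mathbf A\|\,\|a\|_{\mathcal M}$. The squared norm is subadditive over tuples lying in orthogonal subspaces. Both facts follow by comparing Gram matrices. In particular, $\|\bar a\|\le L\|a\|_{\mathcal M}$ and $\|a_i\|\le L_{\max}\|a\|_{\mathcal M}$.

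**(F2)** For a deterministic protocol with independent inputs, a prefix $\pi$ has probability $\prod_ip_i(\pi)$, where $p_i(\pi)$ is the probability that input $i$ is consistent with $\pi$. The inputs remain independent given $\pi$.

**(F3)** (Bar-Yossef et al., 2004.) In this setting, let $P$ be the law of the transcript. Let $P'$ be its law after all input laws are changed, and $P''$ its law after only the change for client $i$ is made. Then $\mathrm{TV}(P,P'')\le2\sqrt{\mathrm{TV}(P,P')}$.

To see this, write $P=uv$, $P'=u'v'$ and $P''=u'v$, and note that $uv'$ is also a probability law. The arithmetic–geometric mean inequality gives $\sum\sqrt{uu'}\,v+1\ge2\sum\sqrt{PP'}$. Hence $1-\sum\sqrt{PP''}\le2\,\mathrm{TV}(P,P')$. Finally, $\mathrm{TV}(P,P'')^2\le2(1-\sum\sqrt{PP''})$.

**(F4)** (Guo et al., 2005.) If $V$ has a finite second moment and $Z$ is an independent standard Gaussian vector, then
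$$I(V;\sqrt\gamma V+Z)=\tfrac12\int_0^\gamma\mathbb E\big\|V-\mathbb E[V\mid\sqrt uV+Z]\big\|^2du.$$

**(F5)** A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. A ball of radius $r$ in $\mathbb R^m$ contains a $\delta$-net of size at most $(1+2r/\delta)^m$.

**(F6)** Suppose the clients hold a fixed number of vectors of bounded norm. All their inner products can be estimated to any fixed accuracy and confidence, at a cost independent of the dimension. It suffices to send clipped and rounded projections on a fixed number of shared Gaussian vectors.

## B PROOF OF THEOREM 1

We have $R(\delta)=0$ for $\delta\ge L$. Rounding every input gives
$$R(\delta)\le n\log_2(1+2L_{\max}/\delta).\tag{2}$$
Thus $H<\infty$. Fix $w^*\in\mathbb R^n$ with $\bar w^*=1$ and $\|w^*\|_{\mathcal M}=1/L$. On inputs $a_i=w_i^*y$ with $\|y\|\le L$, an $(L/4)$-estimator locates $y$ within $L/2$ with probability at least $3/4$. Comparing volumes gives $R(L/4)\ge1$, so $H\ge L/4$.

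The tuples in Algorithm 1 satisfy $\|a\|_{\mathcal M}\le1$. The error of $g^t$ is a sum of at most one estimation error for each $j$. Therefore
$$\mathbb E\|g^t-\nabla f(x^t)\|\le\sum_{j\ge0}2^jh\delta_j=\frac{\varepsilon}{32}\sum_{j\ge0}\frac{\ell}{(\ell+j)^2}\le\frac\varepsilon{16}.$$
Smoothness gives
$$f(x^{t+1})\le f(x^t)-h\|\nabla f(x^t)\|+2h\|g^t-\nabla f(x^t)\|+Lh^2/2.$$
Summing yields $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon/4$, and Markov's inequality proves correctness.

The cost per coordinate is asymptotically at most $T\sum_j2^{-j}R(\delta_j)$. For $j\le\ell$, we have $2^{-j}R(\delta_j)\le16\ell H/L$. For $j>\ell$, inequality (2) gives $R(\delta_j)\le Cnj$, so these terms sum to at most $C\ell$. The total is at most $C\ell^2TH/L$. ∎

## C THE HARD INSTANCE

In Appendices C and D, the parameters $n,\mathcal M,\Gamma,K$ are fixed and $d\to\infty$. "With high probability" means with probability $1-o(1)$.

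Suppose $\Gamma$ is not $1$-hiding. Then Proposition 1(b) needs no communication: a client $i$ violating Definition 3 takes the direction of $\mathbb E[\bar X\mid X_i]$. So assume that $\Gamma$ is $k$-hiding for some $k\ge1$.

### C.1 Construction

Let $r_i=\bar\xi-\mathbb E[\bar\xi\mid\xi_i]$ and $w^{(i)}=\mathbb E[r_i\xi]/\mathbb Er_i^2$. Since $(\mathbb Er_i^2)\,w^{(i)}w^{(i)\top}\preceq\Gamma$, we have
$$w^{(i)}_i=0,\qquad \bar w^{(i)}=1,\qquad\|w^{(i)}\|_{\mathcal M}\le2\kappa.\tag{3}$$
Put $w=w^{(1)}$.

**Variables.** We use a clock $s\in\mathbb R$, one large register $z\in\mathbb R^m$, and small registers $y_1,\dots,y_K\in\mathbb R^{m'}$, where $m'=\lfloor d/(4K)\rfloor$. The remaining coordinates are unused. The large register is reused for every task, while the small ones record progress.

**Random data.** There are $J=2K$ levels. Let $m_j=m$ for odd $j$ and $m_j=m'$ for even $j$. Independently for each level, draw a *guide* $X^j\sim\mathcal N_{m_j}(\Gamma)$ and an *address*
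$$\theta_j=\bar X^j+N\big(0,I/(400m_j)\big).$$
For even $j\ge4$, also draw a backward guide $Y^j$ from $\mathcal N_{m'}(\Gamma)$ conditioned on $\bar Y^j=\bar X^{j-2}$, using fresh randomness.

**Links.** Fix smooth functions with values in $[0,1]$, of which the first three are nonincreasing:

- $\psi=1$ on $[0,0.2]$ and $\psi=0$ on $[0.3,\infty)$.
- $\beta$ is constant on $[0,0.1]$, vanishes on $[0.4,\infty)$, and has $\beta'\le-1$ on $[0.2,0.3]$.
- $\chi=1$ on $[0,3]$ and $\chi=0$ on $[4,\infty)$.
- $\alpha=1$ on $[-\frac14,\frac14]$, with support inside $(-\frac12,\frac12)$.
- $\sigma$ is nondecreasing, equals $0$ on $(-\infty,-\frac14]$ and equals $1$ on $[\frac14,\infty)$.

Define $S_0,\dots,S_K$ by $S_t(0)=0$, $S_0'(s)=1-\sigma(s-1)$, and $S_t'(s)=\sigma(s-t)-\sigma(s-t-1)$ for $t\ge1$. Set $C_0=1+54\|\alpha'\|_\infty$ and
$$\alpha_t=\alpha(s-t),\qquad\lambda_t=\psi(\|y_t-\theta_{2t}\|),\qquad\mu_t=\psi(\|z-\theta_{2t-1}\|),$$
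$$\Phi(v)=\tfrac12(\|v\|-2)_+^2,\qquad G_i(v;X)=\chi(\|v\|)\Big(w_i\big(16-\tfrac12\|v\|^2\big)+\langle X_i,v\rangle\Big).$$
The *links* are the following tuples of functions, with terms containing undefined guides omitted:
$$\begin{aligned}
E_i^0&=w_i\Big(C_0s-2C_0S_0(s)+\Phi(z)+\sum_t\Phi(y_t)\Big)-\alpha_1G_i(z;X^1),\\
E_i^{2t-1}&=-\alpha_t\mu_tG_i(y_t;X^{2t}),\\
E_i^{2t}&=-w_i\beta(\|y_t-\theta_{2t}\|)-\lambda_t\Big(2C_0w_iS_t(s)+\alpha_{t+1}G_i(z;X^{2t+1})+\alpha_tG_i(y_{t-1};Y^{2t})\Big).
\end{aligned}$$
The function $E_i^j$ depends on the random data only through $(\theta_j,X_i^{j+1},Y_i^j)$.

**Decoys.** At each level $j\ge1$, draw $N_j=\lceil e^{40\eta m_j}\rceil$ independent decoys. The *label* of a decoy consists of the following mutually independent items:

- copies $\theta',X',Y'$ of $\theta_j,X^{j+1},Y^j$;
- a uniform $\iota\in[n]$;
- a uniform $q\in\{0,\dots,d-1\}$.

Let $E'$ be the level-$j$ link built from $\theta',X',Y'$. Each client $i$ has a private uniform bit $b_i$ for this decoy and receives the function
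$$\frac{q+b_i}{d}\big(E_i'-w_i^{(\iota)}\bar E'\big).$$
Without the bits $b_i$, these functions would average to zero.

Let $F_i$ be the sum of all links and decoys of client $i$. The instance is $f_i(x)=20\varepsilon hF_i(x/h)$, where now $h=C\kappa\varepsilon$.

### C.2 Properties

With high probability, the following three conditions hold.

1. Every guide, including those of decoys, has Gram matrix at most $4\Gamma$. Hence its $\mathcal M$-norm is at most $2\kappa$ and its mean has norm at most $2$.
2. Within each level, all addresses are more than $0.8$ from each other and from the origin.
3. $\|\theta_j-\bar X^j\|\le0.1$ for every $j$.

The first follows from (F5) and a union bound, with one adjustment. A decoy at an odd level carries a guide of the smaller dimension $m'$, so the union bound does not cover it. We therefore adopt the convention that **a decoy whose guides violate the first condition is replaced by zero**.

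For the second condition, an address lies within $0.8$ of a given point with probability at most $e^{-0.04m_j}$, by the chi-square lower tail. There are $O(e^{0.008m_j})$ pairs. The third is the law of large numbers. Lemmas 1 and 2 assume these conditions and that $d$ is large.

**Lemma 1.** For suitable absolute constants in $h$ and $K$, the instance satisfies Assumptions 1 and 2, and $\nabla f(0)$ is a fixed vector.

*Proof.* At every point, at most one link or decoy of each level is active. So the terms multiplied by $b_i/d$ are uniformly $o(1)$, together with their first two derivatives. We set them aside.

The first part of $E^0$ is $w$ times a function with $C$-Lipschitz gradient. For the other terms, we bound the tuple of Hessians applied to a direction $v$.

At most three terms containing some $\alpha_t$ are active at a point. For each of them, the Hessian of client $i$ applied to $v$ is a linear function of $(w_i,X_i)$. This linear map does not depend on $i$ and has norm at most $C\|v\|$. In a decoy, its argument is $\frac qd(w_i-w_i^{(\iota)},X_i-w_i^{(\iota)}\bar X)$. By (F1) and (3), these terms contribute at most $C\kappa\|v\|$.

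Each remaining term is a scalar function of $(s,y_t)$ with bounded Hessian, multiplied by a coefficient tuple of norm at most $4\kappa$. At most two of them have nonzero derivatives in $s$. The others act on orthogonal registers, so (F1) again bounds their sum by $C\kappa\|v\|$. Integrating along segments and rescaling gives Assumption 2.

Put $\lambda_0=1$, $G^0=0$ and $G^j(v)=\chi(\|v\|)(16-\frac12\|v\|^2+\langle\bar X^j,v\rangle)\in[0,18]$. The mean of the links is
$$\begin{aligned}F={}&C_0s-2C_0\sum_{t=0}^KS_t\lambda_t+\Phi(z)+\sum_{t=1}^K\big(\Phi(y_t)-\beta(\|y_t-\theta_{2t}\|)\big)\\&-\sum_{t=1}^K\alpha_t\Big(\lambda_{t-1}G^{2t-1}(z)+\mu_tG^{2t}(y_t)+\lambda_tG^{2t-2}(y_{t-1})\Big).\end{aligned}$$
We have $F(0)=0$ and $F\ge-CK$. Hence $f(0)-\inf f\le C\kappa\varepsilon^2K\le\Delta$. Near the origin, all decoys vanish and $F=-C_0s$. ∎

**Lemma 2.** If $\|\nabla f(x)\|\le\varepsilon$, then $x/h$ satisfies $\|y_K-\theta_J\|\le0.3$.

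*Proof.* At $x/h$ we have $\|\nabla F\|<0.1$. Let $(v,j)$ be either $(y_t,2t)$, or $(z,2t-1)$ with $|s-t|\le\frac14$. As a function of $v$, up to a constant,
$$F=\Phi(v)-aG^j(v)-a'\psi(\|v-\theta_j\|)-a''\beta(\|v-\theta_j\|),\qquad a,a',a''\ge0.$$
The gradient of each of the four terms has nonnegative inner product with $v-\bar X^j$. This follows from $\|\bar X^j\|\le2$ and $\|\theta_j-\bar X^j\|\le0.1$. Each term therefore gives a lower bound on $\|\nabla F\|$:

- If $\|v\|>3$, the first term gives $\|\nabla F\|\ge1/5$. So $\|v\|\le3$.
- If $a\ge1$, the second term then gives $\|v-\bar X^j\|<0.1$. So $\psi(\|v-\theta_j\|)=1$.
- If $v=y_t$ and $\|v-\theta_j\|\in[0.2,0.3]$, the last term gives $\|\nabla F\|\ge1/4$. So every $\lambda_t$ is $0$ or $1$.

Suppose $|s-t|\le\frac14$ with $1\le t\le K$. By the second point, $\lambda_{t-1}=1$ forces $\mu_t=1$ and then $\lambda_t=1$. Likewise $\lambda_t=1$ forces $\lambda_{t-1}=1$. Hence $\lambda_{t-1}=\lambda_t$.

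It follows that $\sum_tS_t'(s)\lambda_t\in\{0,1\}$ whenever $s\le K+\frac34$. In that case $|\partial_sF|\ge C_0-54\|\alpha'\|_\infty=1$, which is impossible. So $s>K+\frac34$, where $\partial_sF=C_0-2C_0S_K'\lambda_K$. This forces $\lambda_K=1$. ∎

## D PROOF OF PROPOSITION 1

Fix the shared randomness so that the protocol succeeds on our random instance with probability at least $3/4-o(1)$. Extend the protocol arbitrarily to all inputs, and always supply it with the fixed value of $\nabla f(0)$. Let the last speaker pad the transcript $\Pi$ to length $B$. Write $\Pi_t$ for its first $t$ bits.

In *world $j$*, the clients receive all decoys but only the links $0,\dots,j-1$. Let $P_j$ be the resulting law. The real instance is world $J+1$.

Let $\Omega$ consist of all guides, addresses and labels. Given $\Omega$, the inputs are independent, so by (F2) a prefix has probability $\prod_ip_{j,i}(\pi)$ in world $j$. Let $V_j$ consist of the labels and of $X^l,\theta_l,Y^l$ for $l<j$. The factor $p_{j,i}$ depends only on $(V_j,X_i^j)$.

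Consider the conditional law of $\theta_j$ in world $j$, given $V_j$, $X_i^j$ and a prefix $\pi$. Let $\Lambda_{j,i}(\pi,\cdot)$ be its density relative to the unconditional law of $\theta_j$. For impossible prefixes, set it to $1$. Define
$$\tau_j=\min\big\{t\le B:\ \max_i\Lambda_{j,i}(\Pi_t,\theta_j)>e^{3\eta m_j}\big\},\qquad \Pi^{(j)}=\Pi_{\min(\tau_j,B)},$$
with $\min\emptyset=\infty$. These are functions of $(\Omega,\Pi)$, so they are defined in every world.

For $|S|\le k$, we have $I(\bar\xi;\xi_S)\le-\frac12\ln(1-\eta)<\eta$. The law of large numbers gives the following.

**(W)** With high probability, the relative density of $\theta_j$ given $X_S^j$ is at most $e^{\eta m_j}$ at the realized values. The same holds for $Y_i^j$ given $\bar X^{j-2}$.

### D.1 A Link Is Invisible Until Its Address Is Found

**Lemma 3.** For $1\le j\le J$, the laws of $(\Omega,\Pi^{(j)})$ under $P_j$ and $P_{j+1}$ differ by $o(1)$ in TV.

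*Proof. Step 1: a fresh address.* Fix $i$. Draw a fresh triple $(\theta',X',Y')$ as for a decoy of level $j$, with link $E'$. Call it *regular* if its guides satisfy the first condition of Section C.2. Let $D=E'-w^{(i)}\bar E'$ if it is regular, and $D=0$ otherwise. For $u\in[0,1]^n$, let $\mathcal P(u)$ be the law of $\Pi$, given $\Omega$ and the triple, when each client $l$ in world $j$ also receives $u_lD_l$.

Consider world $j$ with $N_j+1$ decoys at level $j$. These decoys are exchangeable and have independent bit vectors. So, given $\Omega$ and the extra label, $\Pi$ has at most $B/N_j$ information about the extra bit vector. By Pinsker's inequality, conditioning on this vector changes the law of $\Pi$ by at most $\sqrt{B/N_j}$ in expected TV. Restrict to $\iota=i$ and to the all-zero and all-one bit vectors, and sum over $q$. This gives
$$\mathbb E\,\mathrm{TV}(\mathcal P(0),\mathcal P(\mathbf 1))\le n2^nd\sqrt{B/N_j}.$$

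For a regular triple, $D_i=E_i'$ by (3). Let $p_i'$ be the factor of client $i$ after $E_i'$ is added to its input. By (F3) and Markov's inequality, for each $t$,
$$P_j\Big(\text{regular, and }p_i'(\Pi_t)<(1-\tfrac1d)\,p_{j,i}(\Pi_t)\Big)\le e^{-10\eta m_j+o(d)}.\tag{4}$$
Call the shares $(X_i',Y_i')$ *typical* if, given them, the triple is regular with probability at least $1/2$. The factor $p_i'$ depends on the fresh guides only through these shares. So (4) also holds with "typical" in place of "regular".

The true shares $(X_i^{j+1},Y_i^j)$ have the same joint law as the fresh ones. They are therefore typical with high probability.

*Step 2: the true address.* In world $j$, condition on $(V_j,X_i^j,\Pi_t)$. The true triple $(\theta_j,X_i^{j+1},Y_i^j)$ then has density $\Lambda_{j,i}(\Pi_t,\theta_j)\Lambda'$ relative to the fresh one. Here $\Lambda'$ is the density of $Y_i^j$ from (W), or $1$ if there is no backward guide. At the true triple, $p_i'=p_{j+1,i}$.

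One bit multiplies $\Lambda_{j,i}$ by at most the inverse of that bit's conditional probability. With high probability, none of the $B$ bits has conditional probability below $e^{-\eta m_j}$. Together with (W), this shows that with high probability the density of the true triple is at most $e^{5\eta m_j}$ for all $t\le\min(\tau_j,B)$.

Change measure in (4) and take a union bound over $i$ and $t$. With high probability under $P_j$,
$$\prod_i\frac{p_{j+1,i}(\Pi^{(j)})}{p_{j,i}(\Pi^{(j)})}\ge(1-1/d)^n.$$
The left side is the likelihood ratio of the two laws in the lemma, so their TV distance is $o(1)$. ∎

### D.2 Simulating One Stage

For $j<J$, clients who hold only their shares of $X^{j+1}$ can simulate world $j+1$ as follows.

1. They draw $(V_{j+1},\Pi^{(j)})$ from $P_j$, using shared randomness. Under $P_j$, this pair is independent of $(X^{j+1},\theta_{j+1})$.
2. Each client draws its private bits conditioned on its world-$(j+1)$ input being consistent with $\Pi^{(j)}$. If this is impossible, it chooses them arbitrarily.
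3. They continue the protocol from $\Pi^{(j)}$.

By (F2) and Lemma 3, the simulated law is within $o(1)$ of $P_{j+1}$. Only bits written after time $\tau_j$ have to be communicated.

**Lemma 4.** Under $P_{j+1}$, the following holds with high probability. If $\tau_{j+1}\le B$, then $\tau_j<\tau_{j+1}$ and at least $k$ distinct clients speak during $(\tau_j,\tau_{j+1}]$.

*Proof.* Work in the simulation. Fix $t$, $i$ and a set $S\ni i$ with $|S|\le k$. Suppose only clients in $S$ speak during $(\tau_j,t]$, which is vacuous if $t\le\tau_j$. Then $\Pi_t$ coincides with a fixed function of $X_S^{j+1}$ and the simulation's randomness. So does the set $\{\theta:\Lambda_{j+1,i}(\Pi_t,\theta)>e^{3\eta m_{j+1}}\}$, whose prior measure is at most $e^{-3\eta m_{j+1}}$.

Outside the exceptional event in (W), the address $\theta_{j+1}$ falls in this set with probability at most $e^{-2\eta m_{j+1}}$. A union bound over $t,i,S$ finishes the proof. ∎

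We claim that $(\Omega,\Pi^{(j)})$ has the same law, up to $o(1)$, under $P_j$ and $P_{J+1}$. For $j=J$, this is Lemma 3. Suppose it holds for $j+1$. By Lemma 4, $\Pi^{(j)}$ is with high probability a prefix of $\Pi^{(j+1)}$, so its joint laws with $\Omega$ under $P_{j+1}$ and $P_{J+1}$ are close. Lemma 3 then gives the claim for $j$. In particular, the conclusions of Lemma 4 hold on the real instance.

Under $P_{J-1}$, the address $\theta_J$ is independent of the transcript. The output then meets the conclusion of Lemma 2 with probability $o(1)$. By the claim, the real instance has both a successful output and $\tau_{J-1}=\infty$ with probability $o(1)$. So with probability at least $3/4-o(1)$,
$$\tau_1<\tau_2<\dots<\tau_{J-1}\le B,$$
and each interval has at least $k$ speakers. This proves (a).

On this event, at least half of the $K-1$ intervals $(\tau_{2t},\tau_{2t+1}]$ have length at most $b=\lfloor2B/(K-1)\rfloor$. Hence, for some even $j$, the event $\tau_j<\tau_{j+1}\le\min(B,\tau_j+b)$ has probability at least $3/8-o(1)$. Run the simulation of that stage for $b$ bits.

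Write $X=X^{j+1}$ and $\theta=\theta_{j+1}$, which have dimension $m$. Let $\Pi'$ be the simulated transcript together with its randomness. From $(\Pi',X_i)$, client $i$ can compute the set $\mathcal S_i$ of addresses at which $\Lambda_{j+1,i}$ has exceeded $e^{3\eta m}$. Each $\mathcal S_i$ has prior measure at most $(B+1)e^{-3\eta m}$, and
$$\Pr\Big(\theta\in\bigcup_i\mathcal S_i\Big)\ge\frac13.$$

### D.3 From Small Sets to Directions

Let $i^*$ be the first index with $\theta\in\mathcal S_{i^*}$, or $1$ if there is none. Put $U=(\Pi',i^*,X_{i^*})$. Data processing for the event $\theta\in\mathcal S_{i^*}$ gives $I(\theta;U)\ge\eta m-o(m)$.

Let $W_\gamma=\sqrt{\gamma m}\,\theta+Z$, with $Z$ an independent standard Gaussian vector. Then
$$I(\theta;U\mid W_\gamma)\le\ln n+I(\theta;X\mid W_\gamma)\le\ln n+200m/\gamma.$$
For $\gamma_0=400/\eta$, it follows that $I(W_{\gamma_0};U)\ge\eta m/3$.

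Put $\phi_\gamma=\mathbb E[\theta\mid W_\gamma,U]-\mathbb E[\theta\mid W_\gamma]$. Applying (F4) with and without conditioning on $U$ gives
$$I(W_{\gamma_0};U)=\frac m2\int_0^{\gamma_0}\mathbb E\|\phi_\gamma\|^2\,d\gamma.$$
Fix $\gamma\le\gamma_0$ with $\mathbb E\|\phi_\gamma\|^2\ge c$, and drop the subscript. Since $\mathbb E\|\phi\|^4\le C$, Hölder's inequality gives $\mathbb E\|\phi\|\ge c$.

Let $e_i$ be the direction of $\phi$ evaluated at $U=(\Pi',i,X_i)$. It depends only on $(\Pi',W,X_i)$, and
$$\mathbb E\big\langle e_{i^*},\theta-\mathbb E[\theta\mid W]\big\rangle=\mathbb E\|\phi\|\ge c.$$
Gaussian regression gives
$$\theta-\mathbb E[\theta\mid W]=\frac{400}{400+\gamma}\big(\bar X-\mathbb E[\bar X\mid W]\big)+Z',$$
where $Z'$ is independent of $(X,W,\Pi')$ and has covariance at most $I/m$. Thus $\mathbb E\max_i|\langle e_i,Z'\rangle|\le n/\sqrt m$, and
$$\mathbb E\max_i\big\langle e_i,\bar X-\mathbb E[\bar X\mid W]\big\rangle\ge c.\tag{5}$$

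It remains to supply $W$ without communication. Let $\rho$ be the squared correlation between corresponding coordinates of $W$ and $\bar X$. Given an input $X'\sim\mathcal N_m(\Gamma)$, draw a shared independent copy $X''$. Set $X=\sqrt{1-\rho}\,X'+\sqrt\rho\,X''$, and let $W$ be $\bar X''$ rescaled to the correct variance. Then $(X,W)$ has the correct joint law, and $\bar X-\mathbb E[\bar X\mid W]=\sqrt{1-\rho}\,\bar X'$. So (5) proves (b) for $X'$. ∎

## E PROOF OF THEOREM 2

Let $b^*=\liminf_dB_d/d$, which is finite by Theorem 1. We may assume $\delta<L$.

**Lemma 5.** Let $r\in[\delta/2,L]$. Suppose the clients hold vectors in $\mathbb R^D$ with $\|a\|_{\mathcal M}\le3$ and $\|\bar a\|\le r$. For large $D$, a protocol of cost
$$CD\Big(1+\frac{\varepsilon^2b^*}{\Delta r}\Big)$$
outputs $v$ with $\|\bar a-v\|\le(1-c)r$. Its failure probability can be made arbitrarily small.

*Proof.* Let $\mathcal G$ be the compact set of Gram matrices of such tuples with $\|\bar a\|\ge r/2$. Fix a sufficiently small $\nu>0$. For $G\in\mathcal G$, apply Proposition 1(b) to $G+\nu^2I$, rescaled so that the mean has variance one. Then $\kappa\le8/r$, and $K\ge2$ because $\delta\ge C\varepsilon^2/\Delta$.

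We obtain, for arbitrarily large $m$, a protocol of cost $Cm(1+\varepsilon^2b^*/(\Delta r))$ with $\mathbb E\max_i\langle e_i,\bar X\rangle\ge c_1r/2$ for $X\sim\mathcal N_m(G+\nu^2I)$. The covariance is nonsingular, so this expectation is continuous in $G$. It stays above $c_1r/3$ in a neighborhood of $G$. Cover $\mathcal G$ by finitely many such neighborhoods.

The clients first estimate their Gram matrix using (F6). If the estimate of $\|\bar a\|$ is below $0.6r$, they output $v=0$. Otherwise their Gram matrix lies in $\mathcal G$. A sufficiently accurate estimate then identifies a neighborhood containing it, and hence a protocol and a block length $m$.

Draw $p=\lceil D/m\rceil$ shared $m\times D$ matrices $\mathbf G_l$ with independent $N(0,1/m)$ entries. For each $l$, run the protocol on the vectors $\mathbf G_la_i$, each perturbed by independent $N(0,\nu^2I/m)$ noise. These inputs have exactly the law $\mathcal N_m(G+\nu^2I)$ for the true Gram matrix $G$.

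In each block, use (F6) to select a client whose $\langle e_i,\bar X\rangle$ is nearly maximal. The cost of this step does not depend on $m$, so we may choose all block lengths to exceed it. The selected client sends $e_i$ to accuracy $c_1/100$, using $Cm$ bits.

We obtain vectors $\hat e_l$ with $\|\hat e_l\|\le1$ and $\mathbb E\langle\hat e_l,\mathbf G_l\bar a\rangle\ge c_1r/4$. The blocks are independent. Put $u=\sum_l\mathbf G_l^\top\hat e_l$. Chebyshev's inequality and (F5) give, with probability tending to one as $D\to\infty$,
$$\langle u,\bar a\rangle\ge c_1rp/5,\qquad\|u\|\le3p.$$
Let $c_2=c_1/15$ and $v=c_2r\,u/\|u\|$. Then $\|\bar a-v\|^2\le(1-c_2^2)r^2$. ∎

Now let $\|a\|_{\mathcal M}\le1$. Start from $y=0$ and $r=L$, and maintain $\|\bar a-y\|\le r$. Since $\|y\|\le2L$, the tuple $(a_i-w_i^*y)_i$ has norm at most $3$, and its mean is $\bar a-y$. Apply Lemma 5 to this tuple, add the output to $y$, and multiply $r$ by $1-c$.

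Stop when $r\le\delta/2$, and project $y$ onto the ball of radius $L$. With small enough failure probabilities, this is a $\delta$-estimator. Summing the costs gives
$$R(\delta)\le C\Big(\ln\frac{4L}{\delta}+\frac{\varepsilon^2b^*}{\Delta\delta}\Big).$$
Hence $\delta R(\delta)\le C(L+\varepsilon^2b^*/\Delta)$. ∎

## F PROOF OF THEOREM 3

Fix a multiple $q$ of $4$ with $2/\log_2q<\zeta$. Let $n=q^p$ with $p$ large, and identify the clients with the grid $[q]^p$. Let $\mathbf P$ be the orthogonal projector of $\mathbb R^n$ onto the polynomials of degree less than $q/2$ in each variable.

**Lemma 6.** There is $c_q\in(0,1]$ such that every such polynomial $g$ satisfies $|g|\ge c_q^p\|g\|_\infty$ at no fewer than $(q/2)^p$ grid points.

*Proof.* A nonzero univariate polynomial of this degree has fewer than $q/2$ zeros. Its $(q/2)$-th largest absolute value is therefore positive, and compactness gives the case $p=1$. In general, start at a point maximizing $|g|$ and apply the univariate case along each axis in turn. ∎

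Put $A=n^2c_q^{-p}/\eta$, which is polynomial in $n$, and
$$\mathcal M=\Big\{\frac{\mathbf{11}^\top}{n^2},\quad\frac{A^2}{n}\Big(\mathbf P-\frac{\mathbf{11}^\top}{n}\Big),\quad\frac{I}{nA^2}\Big\}.$$
Then $L=1$ and $L_{\max}\le\sqrt nA$. Under this assumption the clients may differ greatly, but their deviations are almost orthogonal to low-degree polynomials.

**Proof of (a).** Take a basis of the polynomials of degree less than $q/4$ in each variable, orthonormal for the uniform measure on the grid. Let $u_i\in\mathbb R^{n/4^p}$ list the values of this basis at client $i$. Then $\frac1n\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le n$.

Split the coordinates into blocks of length $n/4^p$. For each block, client $i$ sends the single number $u_i^\top a_i$, and the server forms $\frac1n\sum_iu_iu_i^\top a_i$. This takes $4^p$ numbers per coordinate in total. The error is $\frac1n\sum_iu_iu_i^\top(a_i-\bar a)$.

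Every entry of $u_iu_i^\top$, as a function of $i$, lies in the range of $\mathbf P$. So we may replace $(a_i-\bar a)_i$ by its projection $a'=(\mathbf P-\mathbf{11}^\top/n)a$. If $\|a\|_{\mathcal M}\le1$, then $\frac1n\sum_i\|a_i'\|^2\le A^{-2}$, and the error is at most $n/A$.

Rounding the messages with (F5) gives $R(\delta)\le C4^p\ln(A/\delta)$ for $2n/A\le\delta<1$. For smaller $\delta$, inequality (2) gives $\delta R(\delta)\le C\ln A$. Hence $H=O_q(4^p\ln n)$. Since $4^p=n^{2/\log_2q}$ and $\ell=O_q(\ln n)$, Theorem 1 proves (a) for large $p$.

**Proof of (b).** Take $\Gamma=\mathbf{11}^\top+A^2(I-\mathbf P)$. Then $\operatorname{Var}\bar\xi=1$ and $\kappa=1$. Let $\lambda\in\mathbb R^n$ have at most $k=(q/2)^p-1$ nonzero entries, and put $s=\sum_i\lambda_i$.

The entries of $\mathbf P\lambda$ sum to $s$, so $\|\mathbf P\lambda\|_\infty\ge|s|/n$. By Lemma 6, some entry of $\mathbf P\lambda$ outside the support of $\lambda$ has magnitude at least $c_q^p|s|/n$. Therefore
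$$\mathbb E(\bar\xi-\lambda^\top\xi)^2=(1-s)^2+A^2\|(I-\mathbf P)\lambda\|^2\ge(1-s)^2+s^2/\eta\ge1-\eta.$$
Thus $\Gamma$ is $k$-hiding.

By Proposition 1(a), every protocol of cost $O(d)$ needs at least $c\,(q/2)^p\Delta/\varepsilon^2$ messages. This exceeds $n^{1-\zeta}\Delta/\varepsilon^2$ for large $p$. Each message of a client sampling method has at least $d$ bits, which proves (b). ∎
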